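# The Cost of a Comparator in Generalized Compare-and-Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized compare-and-swap (GCAS) object may test its value with any comparator. We ask which comparators ordinary compare-and-swap (CAS) can simulate at a cost independent of the number $n$ of processes. We consider GCAS objects whose comparators include equality, and deterministic wait-free linearizable implementations from finitely many CAS objects of unbounded size. The answer depends on one parameter, the semi-ladder index $h$ of the comparators. The optimal number of CAS objects is $\Theta(\min(n,h))$. If $h$ is finite, $O(h^2)$ steps per operation suffice, even with infinitely many processes. If $h$ is infinite, the optimal worst-case step complexity is $\Theta(\log n)$.

## 1 Introduction

Hadzilacos, Thiessen and Toueg [1] introduced *generalized compare-and-swap*. A GCAS operation takes a comparator $c$ and two values $a$ and $v$. If the object's value $x$ satisfies $c(x,a)$, the operation stores $v$ and returns true. Otherwise it returns false. Only the set $S=\{x : c(x,a)\}$ matters, so we call $S$ a *test* and write the operation as GCAS$(S,v)$.

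The definition allows arbitrary comparators, although the constructions in [1, 2] use only $=$ and $>$. One could also compare a chosen subset of a record's fields, check a polynomial equation, or use $\neq$. Which of these give a new primitive, and which can CAS already provide at constant cost?

Call values $x_1,\dots,x_k$ *independent* if, for each $i$, some test contains $x_1,\dots,x_{i-1}$ but not $x_i$. The *height* of the object is the supremum of the lengths of its independent sequences.

**Theorem 1.** *Consider a GCAS object of height $h$ whose comparators include equality. Its deterministic wait-free linearizable implementations from finitely many CAS objects of unbounded size satisfy the following.*

1. *If $h$ is finite, there is one with $2h+3$ objects and $O(h^2)$ steps per operation, even in the infinite arrival model.*
2. *For $n\ge2$ processes, the least possible number of objects lies between $\min(n-1,h-2)$ and $\min(2n-1,2h+3)$.*
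3. *If $h$ is infinite, the least possible worst-case step complexity for $n$ processes is $\Theta(\log n)$, and there is no such implementation in the infinite arrival model.*

So in this setting every fixed set of comparators costs either $\Theta(1)$ or $\Theta(\log n)$ steps. Field-wise equality and polynomial equations of bounded degree, on records with a fixed number of fields, are on the cheap side. Over an infinite domain, adding either $>$ or $\neq$ to CAS gives an object on the expensive side. Our main contributions are the algorithm of part 1 and the step lower bound of part 3.

**Earlier work.** Two particular comparators have been studied. The always-true comparator is a write, and writable CAS has constant-step implementations from CAS [3, 4]. Che [5, Section 9] proves a space separation between conditional primitives and a CAS register extended with a minimum update. We therefore do not claim the space separation for unbounded order comparisons as new. Part 2 determines the space, up to a constant factor, for every set of comparators containing equality.

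For step complexity, GCAS with an order comparator implements a max register. The tradeoff of Hendler and Khait [6] thus gives $\Omega(\log\log n)$ for that case, and it does not require finite memory. Jayanti's $\Omega(\log n)$ bound [7] applies to objects that solve the wakeup problem in a constant number of operations, such as fetch-and-increment. We know of no such solution from GCAS, and our proof does not use one.

Bédin et al. [8] give space lower bounds for CAS under infinite arrivals. The authors of [1] ask in [2] for an implementation of GCAS from CAS whose memory may grow with participation. That is a different question from ours.

We borrow several ideas. Height is the semi-ladder index of Fabiański et al. [9], and it is closely related to the equations of model theory [10]. Helping by two attempts at a CAS comes from [11, 12]. Linearizing an operation just before one that overwrites it is familiar from writable objects [3, 4]. Our space bound adapts the hiding argument of Fich, Hendler and Shavit [13]. Our step bound uses the method of encoding permutations by executions, developed for mutual exclusion in [14, 15].

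## 2 Model Sketch

Processes are deterministic and asynchronous, have distinct identifiers, and may crash. There are either $n$ of them or, in the *infinite arrival model*, infinitely many. A *CAS object* supports Read and a CAS operation that returns a Boolean, as in [1].

An implementation uses a fixed finite set of CAS objects, which may hold arbitrary values. A *step* is one operation on one of these objects, and local computation is free. An implementation must be *linearizable* [16]: each operation appears to take effect at one point between its invocation and its response. It must also be *wait-free* [17]: no operation takes infinitely many steps.

The implemented object has a set $V$ of at least two values, an initial value, and a family of tests $S\subseteq V$. It supports Read, and GCAS$(S,v)$ for every test $S$ and every $v\in V$.

**Assumption 2.** *Every singleton subset of $V$ is a test.*

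**Definition 3.** The *closure* $\mathrm{cl}(Y)$ of $Y\subseteq V$ is the intersection of all tests that contain $Y$, or $V$ if there are none.

Closure is monotone and idempotent, $Y\subseteq\mathrm{cl}(Y)$, and $\mathrm{cl}(\emptyset)=\emptyset$. A test that contains $Y$ also contains $\mathrm{cl}(Y)$. A sequence is independent exactly when $x_i\notin\mathrm{cl}\{x_1,\dots,x_{i-1}\}$ for all $i$. In particular, its elements are distinct.

**Observation 4.**

1. *CAS, with or without the test $V$ (a write), has height $2$.*
2. *Equality on any chosen subset of $w$ fields, each with at least two possible values, has height $w+1$. This includes masked CAS on $w$-bit words.*
3. *Systems of polynomial equations of degree at most $d\ge1$ in $k$ variables over a field have height at most $\binom{k+d}{d}$.*
4. *Equality together with any one of $<$, $>$ (for a linear order) or $\neq$ has height $|V|$, which is infinite if $V$ is.*

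*Proof.* For (1), two distinct values have closure $V$.

For (2), each element of an independent sequence after the first reduces the number of fields on which all elements so far agree. Changing one new field at a time attains the bound.

For (3), choose a polynomial $f_i$ of degree at most $d$ that vanishes at $x_1,\dots,x_{i-1}$ but not at $x_i$. The $f_i$ are linearly independent.

For (4), increasing sequences, decreasing sequences, and arbitrary sequences of distinct values, respectively, are independent. ∎

## 3 A Wait-Free Implementation of GCAS From CAS

In Sections 3–6, $h$ is finite. An operation may install a *request* in one of $2h+2$ slots, and every process helps to execute installed requests. Arbitrarily many operations may compete for one slot. We assign slots so that an operation that keeps losing can return without installing anything.

Let $y_0$ be the initial value, and let $y_t$ be the value that results from the first $t$ executed requests. For $-1\le a\le t$ and a test $S$, define
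$$C(a,t)=\mathrm{cl}\{y_s : a<s\le t\},\qquad \mathrm{anchor}(S,t)=\max\big(\{-1\}\cup\{s: 0\le s\le t,\ y_s\notin S\}\big).$$
The anchor is the last position at which the test would have failed.

An index $s\in[0,t]$ is a *marker at $t$* if $y_s\notin C(s,t)$. The index $-1$ is always a marker. Section 4 shows that every anchor is a marker and that there are at most $h+1$ markers at any $t$.

Each marker has a fixed *color*. The color of $-1$ is $0$. When index $t$ is created, it receives the least color in $\{1,\dots,h\}$ not used by another marker at $t$.

Algorithm 1 uses the following CAS objects.

- **A slot $A[k]$** for each $k\in\{0,\dots,h\}\times\{\text{true},\text{false}\}$. It holds a request $(seq,p,S,v)$. Initially it holds a dummy request with $seq=0$.
- **A state object $X$.** It holds the number $t$ of executed requests and the markers at $t$, with their values and colors. For each slot $k$ it holds the sequence number $done[k]$ of the last request executed from that slot, initially $0$. For each process $p$ with an executed request, it holds the latest response $resp[p]$.

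The local function Execute$(x,k,r)$ returns the state obtained from $x$ by executing the request $r=(seq,p,S,v)$ of slot $k$. It sets $y_{t+1}$ to $v$ if $y_t\in S$ and to $y_t$ otherwise. It then records the outcome in $resp[p]$, sets $done[k]$ to $seq$, increments $t$, and updates the markers.

```
procedure GCAS(S, v)                          code for process p
 1   x := Read(X);  a := anchor(S, x.t)
 2   if a = x.t then return false
 3   C := C(a, x.t);  k := (color of a, whether v ∈ C)
 4   for i := 1 to 3 do
 5       r := Read(A[k])
 6       Flush()
 7       x := Read(X)
 8       if anchor(S, x.t) ≠ a then return false
 9       if C(a, x.t) ≠ C then goto line 3
10       if i = 3 then return true
11       if CAS(A[k], r, (r.seq + 1, p, S, v)) then
12           Flush();  return Read(X).resp[p]

procedure Read()
13   x := Read(X);  return the value of marker x.t

procedure Flush()                             its variables are its own
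14   repeat twice
15       x := Read(X);  x' := x
16       for each slot k do
17           r := Read(A[k])
18           if r.seq > x.done[k] then x' := Execute(x', k, r)
19       CAS(X, x, x')
```
**Algorithm 1:** A GCAS object of height $h$ from $2h+3$ CAS objects.

An operation returns false on line 2 or 8 if the value has been outside $S$ during the operation. Otherwise it tries twice to install its request on line 11. If it succeeds, it has the request executed and collects the response on line 12.

The operation restarts on line 9 whenever the closure of the values since its anchor grows, which happens fewer than $h$ times. If it loses twice and the closure has not grown, it returns true on line 10. We will show that a competitor can then be regarded as having overwritten its value.

## 4 Definitions and Basic Facts

Fix an execution of Algorithm 1. A request is *installed* by a successful CAS on line 11. It is *executed* by a successful CAS on line 19 whose new state was computed by applying Execute to it. One CAS may execute several requests, in the order of line 16.

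**Lemma 5.** *For every $t$ and every test $S$:*

1. *$t$ is a marker at $t$, and at most $h$ markers at $t$ are nonnegative.*
2. *Every marker at $t+1$ other than $t+1$ is a marker at $t$.*
3. *The index $a=\mathrm{anchor}(S,t)$ is a marker at $t$, and $C(a,t)\subseteq S$.*
4. *For $-1\le a\le t$, if $S$ contains $y_s$ for all markers $s>a$ at $t$, then it contains $y_s$ for all $a<s\le t$.*

*Proof.* For (1), $C(t,t)=\emptyset$, and the values of the nonnegative markers, listed from latest to earliest, are independent. Part (2) follows from $C(s,t)\subseteq C(s,t+1)$.

For (3), $S$ contains all values after the anchor, and hence their closure. If $a\ge0$, then $y_a\notin S$, so $y_a\notin C(a,t)$.

For (4), if the conclusion failed, the anchor would be a marker greater than $a$ whose value is not in $S$. ∎

By part (4), the same tests contain the values after $a$ and the marker values after $a$. Together with parts (2) and (3), this shows that the contents of $X$ determine all anchors and all sets $C(a,t)$, and, given $y_{t+1}$, the next set of markers. By parts (1) and (2), a color is always available, and distinct markers at $t$ have distinct colors. So the algorithm is well defined.

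The fields $A[k].seq$ and $X.done[k]$ never decrease. Every change to $X$ increases $X.t$, so $X$ never returns to an earlier value.

**Lemma 6.** *If $A[k].seq\ge j$ when a call of Flush begins, then $X.done[k]\ge j$ when it ends.*

*Proof.* Call one iteration of lines 15–19 a *pass*. It suffices to find a pass, by any process, that lies within the call and whose CAS succeeds.

Suppose both passes of the caller fail. Since the first fails, the value $x$ read by the second was stored after the call began. Since the second fails, another pass replaced $x$ before the call ended. That pass began by reading $x$, so it lies within the call. ∎

**Corollary 7.** *Each installed request is executed at most once. It is executed before the end of any Flush that begins after its installation.*

*Proof.* The process that installs request $j+1$ in slot $k$ has read request $j$ there and then called Flush. By Lemma 6, $A[k].seq\le X.done[k]+1$ therefore holds at all times.

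Throughout a successful pass, $X$ keeps the value read on line 15. So the pass either leaves $done[k]$ unchanged or executes request $done[k]+1$. The requests of each slot are thus executed in order, with no omissions or repetitions. Lemma 6 now gives the second statement. ∎

## 5 Proof of Wait-Freedom

**Theorem 8.** *Every operation of Algorithm 1 takes $O(h^2)$ steps.*

*Proof.* Flush takes $O(h)$ steps, so it suffices to show that an operation executes line 3 at most $h$ times.

Suppose it does so with $x.t$ equal to $t_1,\dots,t_j$. Line 2 gives $a<t_1$. With line 9, this gives
$$\emptyset=C(a,a)\subsetneq C(a,t_1)\subsetneq\dots\subsetneq C(a,t_j).$$
Put $t_0=a$. For each $i\ge1$, some $y_s$ with $t_{i-1}<s\le t_i$ lies outside $C(a,t_{i-1})$, since otherwise the closure would not grow. These $j$ values are independent, so $j\le h$. ∎

## 6 Proof of Linearizability

The *anchor of an operation* is the index it computes on line 1. The main task is to justify line 10.

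**Lemma 9.** *Suppose $o=\mathrm{GCAS}(S,v)$ has anchor $a$ and returns on line 10. Then for some $s$, the $s$-th executed request is executed during $o$ and belongs to an operation $o'=\mathrm{GCAS}(S',v')$ with anchor $a$, and*
$$y_{s-1},\,v\ \in\ C(a,s-1)\ \subseteq\ S\cap S'.$$

*Proof.* Let $C$ and $k$ be the values computed when $o$ last executes line 3, and let $t_1$ be $x.t$ at that point. Let $t_2$ be $x.t$ when $o$ returns. Both $\mathrm{anchor}(S,t)$ and $C(a,t)$ are monotone in $t$, and $a<t_1$. So lines 8 and 9 and Lemma 5 give
$$\mathrm{anchor}(S,t)=a\quad\text{and}\quad y_t\in C(a,t)=C\subseteq S\qquad\text{for } t_1\le t\le t_2. \tag{1}$$

In its last run of the loop, $o$ fails twice on line 11. Let $r_1$ and $r_2$ be the requests it read on line 5 for these two attempts. The first failure implies $r_1.seq<r_2.seq$. The second implies that some operation $o'=\mathrm{GCAS}(S',v')$ replaced $r_2$ with its own request before $o$'s third Flush began.

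Operation $o'$ read $r_2$ after $o$ read $r_1$. It then read on line 7 a state with some index $t'\ge t_1$, passed lines 8 and 9, and installed its request. By Corollary 7, that request is executed before $o$'s third Flush ends. Say it is the $s$-th executed request. Then $t_1\le t'<s\le t_2$, so it is executed during $o$.

The anchors of $o$ and $o'$ are both markers at $t'$. They have the same color, because both operations use slot $k$. Hence they are equal. Since $o'$ passed lines 8 and 9, the set it used to choose its slot is $C(a,t')=C$, and $C\subseteq S'$.

By (1), $y_{s-1}\in C\subseteq S'$, so $y_s=v'$. By (1) again, $v'\in C$. Thus the second component of $k$ is true, and so $v\in C$. Finally, $C=C(a,s-1)$ by (1). ∎

For each such $o$, fix one such $s$ and say that the $s$-th request *absorbs* $o$. All operations absorbed by one request have the anchor of that request's operation. They therefore share the same set $C(a,s-1)$.

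**Theorem 10.** *Algorithm 1 is linearizable.*

*Proof.* An operation installs at most one request, and it installs none if it returns on line 2, 8 or 10. Complete each pending operation whose request was executed, using the response computed for it. Remove all other pending operations.

Linearize the operation of each executed request at the CAS that executes it, breaking ties in order of execution. By Corollary 7, this point lies within the operation, and line 12 returns the response computed there.

Place the remaining operations as follows.

- A Read, or an operation that returns on line 2, is placed at its read of $X$.
- An operation that returns on line 8 has found a new anchor $s$. Then $y_s\notin S$, and $s$ exceeds the index $x.t$ that it read on line 1. Place it immediately after the $s$-th request.
- An operation that returns on line 10 is placed immediately before the request that absorbs it. It goes after any operations of the previous two kinds in the same gap between requests.

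Each of these points lies within its operation.

We check by induction on $s$ that the value is $y_s$ immediately after the $s$-th request, and that all responses so far are legal. The Reads and unsuccessful operations placed after request $s-1$ find $y_{s-1}$, which agrees with their responses.

Next come the operations absorbed by request $s$, if there are any. Let $C$ be their common set. By Lemma 9, the value starts in $C$, each of their tests contains $C$, and each of them stores a value in $C$. So they all succeed. The test of request $s$ also contains $C$, so that request succeeds, just as it does on $y_{s-1}$.

In either case, request $s$ has its computed response and leaves the value $y_s$. ∎

*Remark.* The table $resp$ can be replaced by per-process response objects, as in [1], which leaves $X$ with $O(h)$ fields. For each slot, $X$ then records only the last response, together with the operation number and the response object of its owner. A process copies the record for slot $k$ into that object, by a CAS from (operation number, NULL). It does this just before line 11, and again after reading $X$ on line 12, where it then returns its own object's response. No response is lost, because a record is overwritten only by the next request of its slot, whose owner has already copied it.

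## 7 Proof of the Space Lower Bound

From now on $h$ may be infinite. Fix an implementation for $n\ge2$ processes from $B$ CAS objects.

We may assume that every operation takes at least one step. We may also assume that no CAS has equal old and new values, since such a CAS can be replaced by a read. A step is *loud* if it is a successful CAS, and *quiet* otherwise. Thus exactly the loud steps change an object. Each invocation is placed just before the operation's first step, and each response just after its last.

Take an independent sequence $u,x_1,\dots,x_N,z$. For $1\le j\le N$, let $S_j$ be a test that contains $u,x_1,\dots,x_{j-1}$ but not $x_j$. Define three operations with *index* $j$:
$$out_j=\mathrm{GCAS}(\{u\},x_j),\qquad back_j=\mathrm{GCAS}(\{x_j\},u),\qquad g_j=\mathrm{GCAS}(S_j,z).$$

One process is the *driver*, and the other $n-1$ are *workers*. The driver first runs alone and sets the value to $u$, using Assumption 2. All executions below start from the resulting configuration.

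**Definition 11.** A finite execution is *clean* if:

- no operation is pending;
- the driver's operations form consecutive pairs $out_j,back_j$, and all return true; and
- every worker operation is some $g_j$ and returns false.

Both lower bounds use the next lemma. It says that $g_j$ cannot finish unnoticed while the value stays in $S_j$, but that the driver can then make it fail.

**Lemma 12.** *Let $F$ consist of a clean execution $E$ followed by a solo run of $out_j$. Let $F'$ be an execution obtained by adding all the steps of a new worker operation $g_j$, within or after $F$, without changing the order or the responses of the steps of $F$. Suppose every $back_i$ that ends after this $g_j$ begins has $i<j$. Then:*

1. *The last step of $g_j$ comes after the first step of this $out_j$.*
2. *$F'$ followed by a solo run of $back_j$ is clean.*

*Proof.* Since $E$ is clean, $out_j$ returns true in $F$, and hence in $F'$. Consider a linearization of $F'$ followed by $back_j$.

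Suppose $g_j$ precedes $out_j$ in it. Then $g_j$ finds either $u$, or some $x_i$ whose $back_i$ is linearized later. In the second case $i<j$. In both cases $g_j$ succeeds and stores $z$. None of our operations can change the value $z$, so $out_j$ fails, a contradiction.

Thus $g_j$ is linearized after $out_j$, which proves (1). It finds $x_j\notin S_j$ and returns false. Then $back_j$ returns true, which proves (2). ∎

**Theorem 13.** $B\ge\min(n-1,h-2)$.

*Proof.* Take $N=\min(n-1,h-2)$. We prove the following for $0\le i\le N$ by induction.

> $P(i)$: Every clean execution has a clean extension whose new part changes at least $i$ distinct objects, and uses only the driver, workers $1,\dots,i$, and indices at most $i$.

The empty extension proves $P(0)$. Assume $P(i)$ with $i<N$, and let $E$ be clean. Applying $P(i)$ repeatedly gives $E\beta_1\beta_2\cdots$.

Let $H$ be the set of objects that are changed in infinitely many of the segments $\beta_b$. There are finitely many objects, so we can choose $b$ such that every object in $H$ is changed in $\beta_1\cdots\beta_b$, and no other object is changed after $\beta_b$. Considering $\beta_{b+1}$ shows that $|H|\ge i$.

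Start $g_{i+1}$ on worker $i+1$ at the end of $\beta_b$, and insert its steps one at a time:

- If its next step would be quiet at the current position, insert it there.
- If the step would be loud on an object in $H$, move to just after the next change of that object and insert it there. It now fails.
- If the step would be loud on an object outside $H$, stop.

All inserted steps are quiet, so no other process is affected. By wait-freedom, only finitely many are inserted. Choose $c\ge b$ so that they are all inserted by the end of $\beta_c$. Discard the later segments and run $out_{i+1}$ alone.

By Lemma 12(1), $g_{i+1}$ has not finished. So it was stopped before a loud step on some object $O\notin H$, and $O$ keeps its value until the end of $\beta_c$. Run $g_{i+1}$ to completion, and then run $back_{i+1}$.

Either $out_{i+1}$ changes $O$, or the postponed step does. So this extension of $E$ changes every object in $H\cup\{O\}$. It is clean by Lemma 12(2), which proves $P(i+1)$. Finally, $P(N)$ gives $B\ge N$. ∎

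## 8 Proof of the Step Lower Bound

**Theorem 14.** *For all $n\ge2$ and $B$ there is a finite $h_0(n,B)$ with the following property. In any $n$-process implementation, from $B$ CAS objects, of a GCAS object of height at least $h_0(n,B)$, some operation takes at least $\frac1{14}\log_2\frac{n-1}{e}$ steps.*

*Proof.* Let $m=n-1$, and suppose every operation takes at most $T$ steps. We may assume $T\le n$, since otherwise there is nothing to prove.

For each ordering of the $m$ workers, we build an execution in which the driver makes them fail in that order. We then show that $O(1)$ bits per step determine the ordering. The difficulty is that a worker's operation depends on its position in the ordering, which we cannot afford to record. So we first choose operations whose access patterns do not depend on that position.

**Choosing the operations.** For a set $L$ of at most $m$ indices, consider all executions with at most $3m$ operations, each of the form $out_j$, $back_j$ or $g_j$ with $j\in L$. Let $D(L)$ be the set of values that the CAS objects hold in these executions. By determinism, $|D(L)|$ is bounded by a function of $n$ and $B$.

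A *transcript over $D$* is a sequence of fewer than $T$ responses to steps. Each entry is true, false, an element of $D$, or a symbol $own_i$ with $i\le T$. The symbol $own_i$ stands for the new value in the process's own $i$-th step.

Suppose worker $q$ runs $g_j$ as its first operation and receives the responses $\sigma$. Let $\mathrm{next}(q,j,\sigma)$ be the object it accesses next, or $\bot$ if this is undefined.

**Claim 14.1.** *If $N$ is large enough in terms of $n$ and $B$, there are indices $\ell_1<\dots<\ell_m$ with the following property. Let $D_k=D(\{\ell_1,\dots,\ell_k\})$. For every $0\le k<m$, every worker $q$ and every transcript $\sigma$ over $D_k$, the value of $\mathrm{next}(q,\ell_i,\sigma)$ is the same for all $i>k$.*

*Proof.* Start with the pool $\{1,\dots,N\}$. For $k=0,\dots,m-1$, classify the indices $j$ in the pool by the function $(q,\sigma)\mapsto\mathrm{next}(q,j,\sigma)$ on transcripts over $D_k$. Keep a largest class, remove its least element, and call that element $\ell_{k+1}$.

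The number of classes at each stage is bounded in terms of $n$ and $B$. So a large enough pool lasts for all $m$ stages. ∎ (Claim 14.1)

Let $h_0(n,B)=N+2$ for such an $N$. After passing to a subsequence and renumbering, we may assume $\ell_k=k$.

**Building the executions.** We arrange steps in rounds $1,2,\dots$. In each round, each process takes at most one step, and each object receives at most one loud step. Within a round, the quiet steps come first, and remaining ties are broken by process identifier. Every step therefore finds the value that its object had at the start of the round.

An object is *held against worker $q$ at round $r$* if its last loud step before round $r$ was taken by another worker that has a step in round $r$ or later.

Let $\pi=(q_1,\dots,q_m)$ be an ordering of the workers, and call $k$ the *rank* of $q_k$. Starting from the empty execution, do the following for $k=1,\dots,m$.

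1. Append a solo run of $out_k$, one step per round, after all rounds used so far.
2. Let $q_k$ run $g_k$ to completion, placing its steps one at a time by the rules below.
3. Append a solo run of $back_k$, one step per round, after all rounds used so far.

A worker's first step is *ready* in round 1. Each later step is ready in the round after its predecessor. Suppose the next step of $q_k$ accesses $O$ and is ready in round $t$. The rules refer to the execution built so far.

- **(R)** A read goes in the first round $r\ge t$ at which $O$ is not held against $q_k$.
- **(Q)** A CAS goes in the first round $r\ge t$ at whose start $O$ differs from the CAS's old value, if such a round exists. The step is quiet.
- **(L)** Otherwise, the CAS goes in the first round $r\ge t$ that is later than every access to $O$ placed so far. The step is loud. If $r>t$, one access to $O$ in round $r-1$ is marked as a *trigger*.

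A CAS is *prompt* if $r=t$, and *delayed* otherwise. Both the driver's and the workers' steps satisfy:

> (∗) A loud step is placed in a later round than every previously placed step on its object.

So placing a step never changes the response of a step placed before it. We always have a legal execution, and each $g_k$ finishes within $T$ steps. Call the final execution $E_\pi$.

By induction and Lemma 12(2), the execution is clean after each stage $k$. Call a step of $q_k$ *late* if it lies in or after the first round of $out_k$. By Lemma 12(1), **every worker's last step is late**.

The rules look ahead in the execution. The next claim shows that, once the triggers are known, the timing can be recovered by looking only backwards.

**Claim 14.2.** *Consider a step of worker $q$ on $O$ that is ready in round $t$ and taken in round $r$. The following hold in $E_\pi$.*

1. *If it is a read, $r$ is the first round from $t$ on at which $O$ is not held against $q$.*
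2. *If it is a delayed quiet CAS, $r-1$ is the first round from $t$ on with a loud step on $O$.*
3. *If it is a delayed loud CAS, $r-1$ is the first round from $t$ on with a trigger on $O$.*

*Proof.* By (∗), loud steps on $O$ that are placed after this step lie after round $r$. Also, when this step is placed, every other worker that has any steps already has all of them. So (1) and (2), which hold at placement, still hold in $E_\pi$.

For (3), rule (Q) did not apply, so at placement there was no loud step on $O$ in round $t$ or later. Hence $E_\pi$ has no loud step on $O$ in rounds $t,\dots,r-1$. Every trigger is followed in the next round by a loud step on its object. So there is no trigger on $O$ in rounds $t,\dots,r-2$. By (L), there is one in round $r-1$. ∎ (Claim 14.2)

**Encoding the ordering.** The *label* of a worker's step records:

- its kind, which is a read or one of the four kinds of CAS (prompt or delayed, quiet or loud);
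- whether it is a trigger; and
- whether it is late.

The label of a driver's step records only whether it is a trigger. In either case there are at most 20 possible labels.

The *code* of $\pi$ consists of the label sequence of each worker, listed by identifier, and the label sequences of the driver's $2m$ operations, in order. There are at most $21^{3mT}$ codes.

**Claim 14.3.** *Distinct orderings have distinct codes.*

*Proof.* Suppose $\pi\neq\pi'$ have the same code, and let $k<m$ be the first position at which they differ. The two constructions coincide up to and including the appending of $out_k$. Call the steps placed by then the *common part*. These steps have the same rounds, arguments and responses in $E_\pi$ and $E_{\pi'}$. Call a worker *new* if it is not among the first $k-1$.

Let $\rho$ be the first round in which a new worker takes a late step in either execution. Last steps are late, so in both executions every new worker has a step in round $\rho$ or later. This has two consequences in each execution.

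First, $back_k$ begins after round $\rho$. So through round $\rho$, every step that is not by a new worker belongs to the common part.

Second, consider a read by a new worker $q$ in a round $r\le\rho$. The last loud step on its object is not by another new worker, because the object would then be held against $q$. If that loud step is $q$'s own $i$-th step, record the response as $own_i$. Otherwise record the value read, which was either present at the start or stored by the common part. This value is in $D_k$, and it is in $D_{k-1}$ if round $r$ precedes $out_k$.

We show by induction on $r\le\rho$ that, in round $r$ of the two executions, the same new workers take steps, on the same objects and with the same recorded responses.

Assume this for all rounds before $r$, and let $q$ be a new worker. It has the same transcript $\sigma$ in both executions, and it has a next step. We first check that this step accesses the same object in both.

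- **Case 1.** The rank of $q$ exceeds $k$ in both orderings. Since $\sigma$ is a transcript over $D_k$, Claim 14.1 applies.
- **Case 2.** The rank of $q$ is $k$ in one ordering. In that execution, none of its steps before round $r$ is late, so they all precede $out_k$. Thus $\sigma$ is a transcript over $D_{k-1}$. Both ranks of $q$ exceed $k-1$, so Claim 14.1 applies again.

The step also has the same label and the same ready round in both executions. The rounds before $r$ contain corresponding steps, so they have the same loud steps and, by the code, the same triggers. The lengths of the label sequences tell us which workers still have steps to take. Hence the same objects are held against $q$ at round $r$.

A prompt CAS is taken in its ready round, and Claim 14.2 covers all other steps. It follows that $q$ takes this step in round $r$ in both executions or in neither.

If it does, the recorded responses agree. For a CAS, the label gives the response. For a read, the last loud step on the object, if there is one, is either the same step of the common part or the same-numbered step of $q$. This completes the induction.

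Some new worker therefore takes a step in round $\rho$ that is labeled late in both executions. In neither execution has any $out_j$ with $j>k$ begun by round $\rho$. So this worker has rank $k$ in both orderings, contradicting the choice of $k$. ∎ (Claim 14.3)

Claim 14.3 gives $(m/e)^m\le m!\le21^{3mT}$. Since $3\log_2 21<14$, the theorem follows. ∎ (Theorem 14)

**Proof of Theorem 1.** Part 1 follows from Theorems 8 and 10. Theorems 13 and 14 give the lower bounds in parts 2 and 3. An implementation for the infinite arrival model works for every $n$, so Theorem 13 excludes it when $h$ is infinite.

The remaining upper bounds, $2n-1$ objects and $O(\log n)$ steps, come from the known tree construction [7, 11], which we recall. Take a balanced binary tree with one leaf per process. Each node is a CAS object holding an append-only list of uniquely tagged operations. A process appends its operation to its leaf and then visits the ancestors from the bottom up. At each ancestor it does the following twice: read the node, read both children, and try by CAS to append their missing operations.

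By the argument of Lemma 6, the operation is in the node's list after these two attempts. So every operation enters the root's list during its own interval. That list is the linearization, and the process reads it to compute its response. ∎

The algorithm also extends the lower bounds to richer base objects.

**Corollary 15.** *Suppose a GCAS object of height $h$ is implemented for $n$ processes from finitely many GCAS objects of height at most $b<\infty$, with all objects satisfying Assumption 2. Then the implementation uses at least $\min(n-1,h-2)/(2b+3)$ base objects. If $h$ is infinite, its worst-case step complexity is $\Omega((\log n)/b^2)$.*

*Proof.* Replace each base object by Algorithm 1, and apply Theorems 13 and 14. ∎

In particular, allowing writes ($b=2$) changes the bounds only by constant factors.

## 9 Conclusion

For deterministic implementations from finitely many CAS objects, height determines whether adding a comparator to CAS gives a substantially new primitive. Objects of finite height can be simulated in constant space and a constant number of steps. All others need linear space and logarithmically many steps. These include the object with $=$ and $>$ on unbounded timestamps used in [1].

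Our bounds for finite height are tight only for space. With $=$ and $>$ on $w$-bit words, the optimal number of CAS objects is $\Theta(\min(n,2^w))$. Theorem 14, however, needs a height that is very large compared with $n$ and the number of base objects, so it says nothing about realistic word sizes. We leave open the exact step complexity at finite height, and whether randomization changes the classification.
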